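# Counting Discrete Relaxed Extremals Near a Singular Arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many extremals of the Euler discretization of a relaxed optimal control problem lie near a given continuous extremal. We treat smooth problems with two control values and terminal equality constraints, on uniform meshes. The continuous extremal is normal, nondegenerate, and bang-singular-bang, and it satisfies the strict Kelley condition. Discrete extremals are counted by type, i.e., by the face of the cube of discrete relaxed controls in which they lie. If an explicit, coordinate-dependent function $D$ is positive on the singular arc, we find the exact exponential growth rate of the number of types. The rate depends only on the singular control, and equals $\log 3$ per step wherever both of its weights are at least $1/3$. In this case, we also find the rate for each distribution of classical and relaxed steps, and the Morse index to leading order. If $D$ is negative on the arc, the growth is at most subexponential.

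**Key Words.** Optimal control, relaxed controls, discretization, singular arcs, discrete extremals, entropy.

## 1. Introduction

Chryssoverghi and Bacopoulos (Ref. 1) derived a minimum principle for the Euler discretization of a relaxed problem and proved that cluster points of discrete extremals are continuous extremals. Their theorem leaves open how many discrete extremals collapse onto one continuous extremal. The question is of practical interest, since the discrete extremals are the points at which a first-order method can stop.

Later work has mainly estimated the error of discrete solutions, for control-affine problems under a growth condition (Ref. 2) and for bang-singular-bang controls in the semilinear case (Ref. 3). Oscillating numerical solutions on singular arcs are reported in Ref. 4, spurious minima on coarse meshes in Ref. 5, and local minima induced by quadrature in Ref. 6. We know of no published result on the growth rate of the number of discrete extremals as the mesh is refined.

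We determine this rate for problems with two control values, near an extremal with one singular arc $S$ that satisfies Assumptions A1–A4 below. Each step of a discrete control uses the first value, the second value, or a proper mixture, so the control has a *type*, which is a word in three letters. Let $h$ be the mesh size and $\alpha(t)$ the weight of the second value in the continuous extremal. If the function $D$ in (3) is positive on $S$, the number of types of nearby discrete extremals grows like

$$\exp\Big[h^{-1}\int_S E(\alpha(t))\,dt\Big],$$

where

$$E(a):=\begin{cases}\log 3, & 1/3\le a\le 2/3,\\ -a\log a-(1-a)\log(1-a)+\max(a,1-a)\log 2, & \text{otherwise.}\end{cases}\tag{1}$$

Most of these types belong to saddle points whose index is proportional to the number of steps. The classical extremals form an exponentially small part.

The main difficulty is existence. The mixed steps act as a restoring force on the switching function, which then oscillates with a period of order $\sqrt h$, so the discrete boundary-value problem can be resonant. We choose the words so that they hardly excite this oscillation, and we adjust their last $O(h^{-1/2})$ letters to avoid resonance. The proof uses a version of Goh's transformation (Ref. 7), the noise-shaping idea of sigma-delta quantization (Ref. 8), and sum-up rounding (Ref. 9). Counting critical points by index on the exponential scale is a viewpoint taken from spin glass theory (Ref. 10).

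## 2. Continuous Relaxed Problem

Let $I:=[0,T]$ and $U=\{u^0,u^1\}$. We identify the relaxed control $(1-\alpha)\delta_{u^0}+\alpha\delta_{u^1}$ with the measurable function $\alpha:I\to[0,1]$. The topology of relaxed controls is given by the metric

$$d(\alpha,\alpha'):=\max_t\Big|\int_0^t(\alpha-\alpha')\,ds\Big|.$$

Put $f_0:=f(\cdot,\cdot,u^0)$ and $b:=f(\cdot,\cdot,u^1)-f_0$. The continuous relaxed problem (CRP) is to minimize $g_0(x(T))$ subject to

$$x'=f(t,x,\alpha):=f_0(t,x)+\alpha b(t,x),\qquad x(0)=x_0,\qquad g_1(x(T))=0,$$

where $x(t)\in\mathbb R^p$ and $g_1:\mathbb R^p\to\mathbb R^m$, $m\ge0$. The same equations describe any system that is affine in one control with values in $[0,1]$.

**Assumption A1.** The functions $f_0,b,g_0,g_1$ are $C^\infty$, and all continuous and discrete trajectories stay in one compact set.

Write $w=(x,z)$, where $z$ is the adjoint state. The vector fields

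$$X_0:=(f_0,-z\cdot f_{0x}),\qquad X_1:=(b,-z\cdot b_x)$$

act on functions of $(t,w)$ by differentiation. Define

$$\sigma:=z\cdot b,\qquad \sigma_1:=(\partial_t+X_0)\sigma,\qquad \sigma_2:=(\partial_t+X_0)\sigma_1,\qquad K:=-X_1\sigma_1,\tag{2}$$

$$B:=z\cdot f_{0x}b,\qquad D:=z\cdot b_xb.\tag{3}$$

Note that $X_1\sigma=0$.

From now on, $\alpha$ is a fixed admissible extremal with cost multiplier $1$ and constraint multiplier $\lambda$. It need not be optimal. Thus,

$$w'=X_0+\alpha X_1,\qquad z(T)=(g_0+\lambda\cdot g_1)_x(x(T)),$$

with $\alpha=0$ where $\sigma>0$ and $\alpha=1$ where $\sigma<0$. We abbreviate $\varphi(t,w(t))$ to $\varphi(t)$. Then, $\sigma'=\sigma_1$ and $\sigma_1'=\sigma_2-\alpha K$.

**Assumption A2.** The zero set of $\sigma(t)$ is an interval $S=[\tau_1,\tau_2]$, with $0\le\tau_1<\tau_2\le T$.

**Assumption A3.** On $S$, the strict Kelley condition $K>0$ holds, and the singular control $\alpha=\sigma_2/K$ takes its values in $(0,1)$.

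Consider the Jacobi problem

$$d\,\delta w=(X_{0w}+\alpha X_{1w})\,\delta w\,dt+X_1\,d\mu,\qquad \delta x(0)=0,\tag{4a}$$

$$\sigma_w\,\delta w=0\quad\text{on }S,\tag{4b}$$

$$\delta z(T)-\delta x(T)\cdot(g_0+\lambda\cdot g_1)_{xx}-\nu\cdot g_{1x}=0,\qquad g_{1x}\,\delta x(T)=0.\tag{4c}$$

Here, $\nu\in\mathbb R^m$, and $\mu$ is the sum of a continuous density on $S$ and point masses at $\tau_1,\tau_2$. Values at $0$ are taken before any jump, and values at $T$ after it.

**Assumption A4.** Problem (4) has only the solution $\delta w=0$, $\mu=0$, $\nu=0$.

Assumptions A1–A4 are in force throughout the paper.

**Lemma 2.1.** Near the curve $\{(t,w(t))\mid t\in S\}$, there is a smooth map $J(t,w)\in\mathbb R^{2p-2}$, vanishing on the curve, such that $(\sigma,\sigma_1,J)$ are coordinates in $w$ and $X_1J=0$. Moreover, for some smooth matrices $A,A_0$,

$$J_1:=(\partial_t+X_0)J=A(t)J+A_0(t)\sigma+O(\|w-w(t)\|^2).\tag{5}$$

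**Proof.** Let $\Gamma:=[X_1,\partial_t+X_0]$. If $X_1\varphi=0$, then $X_1(\partial_t+X_0)\varphi=\Gamma\varphi$. In particular, $\Gamma\sigma=-K$. Hence, along the curve, $X_1$ and $\Gamma$ span a plane on which $(\sigma_w,\sigma_{1w})$ is invertible. Choose a smooth $(2p-2)\times2p$ matrix $\Pi(t)$ whose kernel is this plane.

Since $K\neq0$, the $X_1$-orbit of a point $w$ near $w(t)$ meets $\{\sigma_1=0\}$ at a unique nearby point $\tilde w$. Set $J:=\Pi(t)(\tilde w-w(t))$. Then, $X_1J=0$, and $J_w=\Pi$ on the curve, so $(\sigma,\sigma_1,J)$ are coordinates. On the curve, $J_1=0$ and $X_1J_1=\Pi\Gamma=0$. Since $\partial/\partial\sigma_1=-X_1/K$, the linear part of $J_1$ contains no $\sigma_1$. □

Let $b_1:=b(\tau_1,x(\tau_1))$. Given $\zeta\in\mathbb R^p$ with $\zeta\cdot b_1=0$, $\eta\in\mathbb R$, and $\nu\in\mathbb R^m$, solve

$$q'=A(t)q\quad\text{on }S,\qquad q(\tau_1)=\Pi(\tau_1)(0,\zeta).\tag{6}$$

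Then, solve the differential equation in (4a), with $\mu=0$, on $[\tau_2,T]$, starting from the vector with components $(\delta\sigma,\delta\sigma_1,\delta J)=(0,\eta,q(\tau_2))$. Let $\Lambda(\zeta,\eta,\nu)\in\mathbb R^{p+m}$ be the pair of left-hand sides in (4c).

**Lemma 2.2.** If $b_1\ne0$, the linear map $\Lambda$ is an isomorphism.

**Proof.** The dimensions agree, so suppose that $\Lambda(\zeta,\eta,\nu)=0$. Inside $S$, let $\delta w$ have components $(0,0,q(t))$. In these coordinates, (4a) says that

$$\delta\sigma'=\delta\sigma_1,\qquad \delta J'=A\,\delta J+A_0\,\delta\sigma,$$

and that $\delta\sigma_1'$ is a linear function of $\delta w$ minus $K$ times the density of $\mu$. Thus, (4a) holds for a suitable density. Before $\tau_1$, let $\delta w$ be the solution ending at $(0,\zeta)$, which has $\delta x=0$. The jumps at $\tau_1$ and $\tau_2$ affect only $\delta\sigma_1$, so they are multiples of $X_1$. We have obtained a solution of (4). By Assumption A4, $(\zeta,\eta,\nu)=0$. □

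## 3. Discrete Relaxed Problem

Let $k=k(n)\to\infty$, $h:=T/k$, and $t_i:=ih$. We mostly omit the index $n$. The discrete relaxed problem $\mathrm{DRP}_n$ is to minimize $g_0(x_k)$ over $(\alpha_0,\dots,\alpha_{k-1})\in[0,1]^k$, subject to

$$x_{i+1}=x_i+hf(t_i,x_i,\alpha_i),\qquad g_1(x_k)=0.\tag{7}$$

This is the problem of Ref. 1 with zero tolerance in the constraint. As in Theorem 3.2 of Ref. 1, an admissible control is an *extremal* if there are multipliers $(\lambda_{0n},\lambda_n)\ne0$, $\lambda_{0n}\ge0$, for which the adjoint state

$$z_i=z_{i+1}+hz_{i+1}\cdot f_x(t_i,x_i,\alpha_i),\qquad z_k=(\lambda_{0n}g_0+\lambda_n\cdot g_1)_x(x_k),\tag{8}$$

and the numbers $s_i:=z_{i+1}\cdot b(t_i,x_i)$ satisfy

$$s_i\ge0\ \text{ if }\alpha_i=0,\qquad s_i\le0\ \text{ if }\alpha_i=1,\qquad s_i=0\ \text{ if }0<\alpha_i<1.\tag{9}$$

We give step $i$ the letter $0$, $1$, or $*$ in these three cases, respectively. The resulting word is the *type* of the control. Let $N_n(\rho)$ be the number of types of extremals that lie within distance $\rho$ of $\alpha$.

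For small $h$, the recursions (7) and (8) can be solved forward, in the form

$$w_{i+1}=w_i+h(X_0+\alpha_iX_1)(t_i,w_i)+O(h^2),$$

with a smooth remainder. Introduce the scaled variables

$$(y_i,v_i,q_i):=h^{-1}(\sigma,\sigma_1,J)(t_i,w_i),$$

where $q_i$ is used only near the singular arc. Taylor's formula and $X_1\sigma=X_1J=0$ give

$$s_i/h=y_i-B-\alpha_iD+hF_0,\tag{10a}$$

$$y_{i+1}=y_i+hv_i+hF_1,\tag{10b}$$

$$v_{i+1}=v_i+\sigma_2-\alpha_iK+hF_2,\tag{10c}$$

$$q_{i+1}=q_i+J_1+hF_3.\tag{10d}$$

Here, $B,D,\sigma_2,K,J_1$ are evaluated at $(t_i,w_i)$, and the $F_j$ are smooth functions of $(t_i,w_i,\alpha_i,h)$.

The following observation is the source of the multiplicity.

**Lemma 3.1.** Let $w_i$ lie in a fixed compact set. Suppose that $D(t_i,w_i)$ has a fixed positive lower bound and that $(y_i-B)/D$ lies in a fixed compact subset of $(0,1)$. For small $h$, the equation $s_i=0$ has a unique root $\alpha_i=\vartheta_i$ in $(0,1)$. It depends smoothly on $w_i$, and

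$$\vartheta_i=(y_i-B)/D+O(h).$$

Each of the three choices $\alpha_i=0,1,\vartheta_i$ satisfies (9).

**Proof.** By (10a), $s_i/h$ has derivative $-D+O(h)$ with respect to $\alpha_i$. It is positive at $0$ and negative at $1$. □

**Lemma 3.2.** If extremals of the $\mathrm{DRP}_n$ converge to $\alpha$, then we can take $\lambda_{0n}=1$ for large $n$. With this normalization, $\lambda_n\to\lambda$ and $\max_i\|w_i-w(t_i)\|\to0$.

**Proof.** Normalize the multipliers to unit length, and pass to a subsequence converging to $(\tilde\lambda_0,\tilde\lambda)$. By Lemmas 4.2 and 4.4 and the proof of Theorem 4.2 in Ref. 1, the states and adjoint states converge uniformly, to $x$ and some $\tilde z$, and $\alpha$ satisfies the minimum principle with $\tilde z$. Hence, $\tilde z\cdot b=0$ on $S$. It follows that

$$\delta w=(0,\tilde z-\tilde\lambda_0z),\qquad \mu=0,\qquad \nu=\tilde\lambda-\tilde\lambda_0\lambda$$

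solve (4). Therefore, $\tilde\lambda=\tilde\lambda_0\lambda$, and so $\tilde\lambda_0>0$. □

For a probability vector $\pi=(\pi_0,\pi_1,\pi_*)$, let $H(\pi):=-\sum_e\pi_e\log\pi_e$. The function (1) satisfies

$$E(a)=\max\{H(\pi)\mid \pi_1\le a\le1-\pi_0\}.\tag{11}$$

Indeed, the maximizer is the uniform vector if $1/3\le a\le2/3$. It is $(1-a,a/2,a/2)$ if $a>2/3$, and the case $a<1/3$ is symmetric.

**Theorem 3.1.** We have

$$\lim_{\rho\to0}\limsup_{n\to\infty}h\log N_n(\rho)\le\int_{S\cap\{D\ge0\}}E(\alpha(t))\,dt.$$

**Proof.** It suffices to bound $h\log N_n(\rho_n)$ for sequences $\rho_n\to0$. Lemma 3.2 then holds uniformly over the extremals counted. Divide $I$ into finitely many intervals, with $\tau_1,\tau_2$ among the endpoints. We count the possible words on each closed interval $I'$ of this partition.

If $I'$ is disjoint from $S$, the sign of $s_i$ is fixed there, and only one word is possible. For each of the at most two intervals adjacent to $S$, we use the bound $3^{|I'|/h+1}$.

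Let $I'\subset S$, and let $\bar\alpha$ be the mean of $\alpha$ on $I'$. The frequencies of the letters satisfy $\pi_1\le\bar\alpha+o(1)$ and $\pi_0\le1-\bar\alpha+o(1)$. There are polynomially many frequency vectors, and each belongs to at most $\exp[(|I'|/h+1)H(\pi)]$ words. By (11), the number of words is at most

$$\exp[(|I'|E(\bar\alpha)+o(1))/h].$$

Now, suppose in addition that $D<0$ on $I'$. Let $\beta_i^0,\beta_i^1$ be the values of (10a) for $\alpha_i=0,1$. Since (10a) increases with $\alpha_i$, the letter is $0$ if $\beta_i^0\ge0$, is $1$ if $\beta_i^1\le0$, and is $*$ otherwise. By (10b), and since $hv_i\to0$,

$$\beta^0_{i+1}-\beta^0_i=h(v_i+O(1))=o(1).\tag{12}$$

Fix a small $\epsilon>0$, and consider a maximal run of steps with $|\beta_i^0|\le\epsilon$. On this run, $\alpha_i=O(\epsilon)$. By (10c) and Assumption A3, $v_i$ increases at each step by at least a fixed positive amount. By (12), the increments of $\beta_i^0$ have the sign of $v_i$ except at a bounded number of steps. Thus, $\beta_i^0$ changes sign a bounded number of times on the run.

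By (12) again, the length of a run containing a sign change tends to infinity. Hence, $\beta_i^0$ changes sign $o(k)$ times on $I'$. The same holds for $\beta_i^1$, with $v_i$ decreasing. There are only $e^{o(k)}$ words with $o(k)$ changes of letter.

Multiplying these bounds and refining the partition proves the theorem. □

## 4. Construction of Discrete Extremals

In this section, $D>0$ on $S$. Fix a smooth map $\pi$ from $S$ to the probability vectors with positive components, such that $\pi_1<\alpha<1-\pi_0$. Put

$$\theta:=(\alpha-\pi_1)/\pi_*\in(0,1),\qquad y^*(t):=B(t)+\theta(t)D(t).$$

We shall construct extremals in which the letters have local frequencies $\pi(t)$ and the mixed steps have weights close to $\theta(t)$.

Let $t_{i_1}$ and $t_{i_2}$ be the first and last nodes in $S$. Divide the steps between them into blocks of $2\ell$ steps, ignoring an incomplete last block. A superscript $l$ denotes the value at the first node of block $l$. Given a word on these blocks, and a step $i$ in block $l$, let $a_i$ be $0$, $1$, or $\theta^l$ according to its letter. Define

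$$Y_{i_1}:=0,\qquad Y_{i+1}:=Y_i+a_i-\alpha^l.$$

**Lemma 4.1.** Given $\epsilon>0$, there is an $\ell$ with the following property. For each block $l$, there is a list of at least $\exp[2\ell(H(\pi^l)-\epsilon)]$ words such that, for every concatenation of words from these lists, the quantities

$$Y_i,\qquad \sum_{i_1\le j<i}Y_j,\qquad \sum_{i_1\le j<i}\big(\mathbf 1[\text{letter }j\text{ is }e]-\pi_e(t_j)\big),\quad e=0,1,*,\tag{13}$$

are bounded, uniformly in $i$, $h$, and the concatenation.

**Proof.** Given a real sequence, round its partial sums to the nearest integers and take differences. This gives an integer sequence whose terms differ from the given ones by at most $1$, and whose partial sums differ by at most $1/2$. Apply this first to $\ell\pi_*^l$, obtaining integers $j_l$. Then, apply it to

$$c_l:=\sum_{l'<l}(\ell\alpha^{l'}-j_{l'}\theta^{l'}),$$

obtaining integers $\hat c_l$, and put $n_l:=\hat c_{l+1}-\hat c_l$. Since $\alpha=\pi_1+\theta\pi_*$, we have $|n_l-\ell\pi_1^l|\le3$. Summation by parts shows that the partial sums of $n_l-\ell\pi_1^l$ are bounded.

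Consider the words of length $\ell$ with $n_l$ letters $1$ and $j_l$ letters $*$. Classify them by the sum of the positions of the letters $1$ and the sum of the positions of the letters $*$. There are at most $\ell^4$ classes. The list for block $l$ consists of a word from a largest class, followed by the reversal of any word from the same class. By Stirling's formula, the list has the required size for large $\ell$.

The last sums in (13) are bounded by the choice of $j_l$ and $n_l$. At the beginning of block $l$, the value of $Y$ is $Y^l=2(\hat c_l-c_l)$, so $Y$ is bounded. The first moment of $a_i$ about the midpoint of a block vanishes. Consequently,

$$\sum_{i\text{ in block }l}(Y_i+Y_{i+1})/2=\ell(Y^l+Y^{l+1}).$$

The partial sums of $Y^l$ are bounded, and this bounds the second quantity in (13). □

Fix such a concatenation, called *the word* below. Starting from a point $w_{i_1}$, we follow it by taking $\alpha_i=0,1$, or $\vartheta_i$ according to the letter. Put $P_i:=y_i-y^*(t_i)$. We work in the region

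$$|P_i|\le C_1h^{1/4},\qquad |v_i|\le C_1h^{-1/4},\qquad \|q_i\|\le C_2,\tag{14}$$

where $C_1,C_2$ are chosen later. For small $h$, Lemma 3.1 applies in this region. All estimates below are uniform over the words. Constants in $O(\cdot)$ may depend on $\pi,\ell,C_1,C_2$.

**Lemma 4.2.** There are $2\times2$ matrices $T_i$, depending only on the word and on $h$, and vectors

$$Z_i=\big(P_i+O(h),\ \sqrt h\,v_i+O(\sqrt h)\big),$$

such that, as long as (14) holds,

$$Z_{i+1}=T_iZ_i+O(h^{3/2}).\tag{15}$$

Moreover, there is a constant $C_0$, independent of $C_1,C_2$, such that the following hold for small $h$:

(i) all products $T_{i-1}\cdots T_j$ have norm at most $C_0$;

(ii) there is a block boundary $i^*$, with $i_2-i^*\le C_0/\sqrt h$, such that the second component $\gamma$ of $T_{i^*-1}\cdots T_{i_1}(1,0)^\top$ satisfies $|\gamma|\ge1/C_0$.

**Proof.** By Lemma 2.1 and (14),

$$w_i=w(t_i)-hv_i(X_1/K)(t_i)+O(h).\tag{16}$$

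Let $\chi_i$ be $1$ if the letter is $*$, and $0$ otherwise. Expanding $\vartheta_i$ by (16), and using $hv_iP_i=O(h)$, we get

$$\alpha_i=a_i+\chi_i\big[P_i/D(t_i)+h\kappa(t_i)v_i\big]+O(h),$$

for a smooth function $\kappa$. Substitute this and (16) in (10b) and (10c). Since $\sigma_2=\alpha K$ on $S$, we find

$$P_{i+1}=P_i+hv_i+h\varphi(t_i,a_i)+h\kappa_i'P_i+O(h^{3/2}),$$

$$v_{i+1}=v_i-K(t_i)(Y_{i+1}-Y_i)-\chi_i\omega(t_i)P_i+h\kappa_i''v_i+O(h).$$

Here, $\omega:=K/D$, $\varphi(t,a):=F_1(t,w(t),a,0)-(y^*)'(t)$, and $\kappa_i',\kappa_i''$ are bounded and depend only on the word and on $h$.

Define

$$\psi(t):=\pi_0\varphi(t,0)+\pi_1\varphi(t,1)+\pi_*\varphi(t,\theta(t)),$$

$$G_i:=\sum_{i_1\le j<i}\big[\varphi(t_j,a_j)-\psi(t_j)-K(t_j)Y_j\big].$$

By (13) and summation by parts, $G_i$ is bounded. Therefore,

$$Z_i:=\big(P_i-hG_i,\ \sqrt h\,[v_i+K(t_i)Y_i+\psi(t_i)]\big)$$

satisfies (15), with

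$$T_i:=\mathrm{Id}+\sqrt h\,L_i+h\,\mathrm{diag}(\kappa_i',\kappa_i''),\qquad L_i:=\begin{pmatrix}0&1\\-\chi_i\omega(t_i)&0\end{pmatrix}.$$

Let $\bar L_i$ be $L_i$ with $\chi_i$ replaced by $\pi_*(t_i)$. By (13), the sums $\Delta_i:=\sum_{i_1\le j<i}(L_j-\bar L_j)$ are bounded. Hence,

$$(\mathrm{Id}-\sqrt h\,\Delta_{i+1})\,T_i\,(\mathrm{Id}-\sqrt h\,\Delta_i)^{-1}=\mathrm{Id}+\sqrt h\,\bar L_i+O(h).$$

Put $\Omega:=(\pi_*\omega)^{1/2}>0$, and multiply the first coordinate at node $i$ by $\Omega(t_i)$. The last matrix then becomes a rotation through the angle $\sqrt h\,\Omega(t_i)$, up to $O(h)$. Since there are $O(1/h)$ steps, all products and their inverses are bounded. This proves (i).

Over $O(h^{-1/2})$ consecutive steps, the product is a rotation up to $O(\sqrt h)$. Take a final stretch of this length on which the total angle exceeds $2\pi$. A block contributes an angle $O(\sqrt h)$. Thus, at some block boundary in the stretch, the image of $(1,0)^\top$ makes an angle $O(\sqrt h)$ with the second axis. Its norm is bounded below, which proves (ii). □

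**Theorem 4.1.** For all sufficiently small $h$ and every word from Lemma 4.1, the $\mathrm{DRP}_n$ has an extremal whose type agrees with the word for $i_1\le i<i^*$. Its other steps are classical, and those outside $i_1\le i<i_2$ have the bang values of $\alpha$. Its distance from $\alpha$, as well as $\|\lambda_n-\lambda\|$ and $\max_i\|w_i-w(t_i)\|$, is $O(h)$.

**Proof.** For $i<i_1$ and $i\ge i_2$, use the bang value of $\alpha$ on the corresponding side of $S$. For $i_1\le i<i^*$, follow the word. For $i^*\le i<i_2$, choose $\alpha_i\in\{0,1\}$ by rounding partial sums, so that the partial sums of $\alpha_i-\alpha(t_i)$ are bounded by $1$. It remains to find $z_{i_1}$ and $\lambda_n$.

*Step 1. Parameters.* Since $D>0$, we have $b_1\ne0$. Choose $e_1$ with $e_1\cdot b_1=1$. The parameters range over the set

$$|\xi|\le h^{1/4},\qquad \|(\zeta,\eta,\nu)\|\le M,\qquad \zeta\cdot b_1=0.\tag{17}$$

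Constants in $O(\cdot)$ may now depend on $M$. We write $O_0(\cdot)$ when the constant is independent of $M,C_1,C_2$, provided that $h$ is small enough.

The state $x_{i_1}=x(t_{i_1})+O_0(h)$ does not depend on the parameters. Put

$$\lambda_n:=\lambda+h\nu,\qquad z_{i_1}:=z(t_{i_1})+h[\zeta+(\xi+c)e_1],$$

where

$$c:=y^*(\tau_1)-\sigma(t_{i_1},x_{i_1},z(t_{i_1}))/h=O_0(1).$$

The earlier adjoint states are given by (8). We have

$$P_{i_1}=\xi+O(h),\qquad v_{i_1}=O(1),\qquad q_{i_1}=\Pi(\tau_1)(0,\zeta)+O_0(1).$$

*Step 2. Estimates on the arc.* Suppose that (14) holds up to a given node. The following estimates then hold up to the next one. By (5) and (10d),

$$q_{i+1}=q_i+hA(t_i)q_i+O_0(h),$$

since the quadratic remainder is $O(h^{3/2})$. Thus, with $q$ as in (6),

$$q_i=q(t_i)+O_0(1).\tag{18}$$

By Lemma 4.2, for $i\le i^*$,

$$Z_i=\xi\,T_{i-1}\cdots T_{i_1}(1,0)^\top+O(\sqrt h).$$

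On the remaining $O(h^{-1/2})$ steps, (10) gives

$$v_{i+1}-v_i=-K(t_i)(\alpha_i-\alpha(t_i))+O(h^{3/4}),\qquad P_{i+1}-P_i=hv_i+O(h).$$

Summation by parts yields $v_i=v_{i^*}+O(1)$ there. Altogether,

$$|P_i|\le(C_0+C_0^2)|\xi|+O(\sqrt h),\qquad \sqrt h\,|v_i|\le C_0|\xi|+O(\sqrt h).\tag{19}$$

Take $C_1:=C_0+C_0^2+1$, and take $C_2$ larger than the bound given by (18). By induction, (14) holds up to $i_2$ for small $h$. The trajectory depends continuously on the parameters, and

$$v_{i_2}=\gamma\xi/\sqrt h+O(1).\tag{20}$$

*Step 3. Terminal conditions.* Let $\hat w_{i_2}$ be the point with scaled coordinates $(y_{i_2},\eta,q_{i_2})$. Continue from it with the final bang value to $\hat w_k=(\hat x_k,\hat z_k)$, and put

$$\mathcal R:=h^{-1}\big(\hat z_k-(g_0+\lambda_n\cdot g_1)_x(\hat x_k),\ g_1(\hat x_k)\big).$$

By (18), the bound $y_{i_2}=O_0(1)$, and the first-order accuracy of the scheme on the bang arc,

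$$\mathcal R=\Lambda(\zeta,\eta,\nu)+O_0(1).$$

By Lemma 2.2, we can fix $M$ so large that $\Lambda$ dominates the remainder when $\|(\zeta,\eta,\nu)\|=M$. In (20), the first term dominates both the remainder and $\eta$ when $|\xi|=h^{1/4}$. Therefore, the linear homotopy between

$$(v_{i_2}-\eta,\ \mathcal R)\qquad\text{and}\qquad(\gamma\xi/\sqrt h,\ \Lambda)$$

has no zero on the boundary of (17). The second map has degree $\pm1$, so the first has a zero.

At this zero, $\hat w_{i_2}=w_{i_2}$, and (7) and (8) hold with $\lambda_{0n}=1$. By (20), $\xi=O(\sqrt h)$. By (19), $v_i=O(1)$, and hence $w_i-w(t_i)=O(h)$ at all nodes. On the arc, (10c) now reads

$$v_{i+1}-v_i=-K(t_i)(\alpha_i-\alpha(t_i))+O(h).$$

Dividing by $K(t_i)$ and summing by parts shows that the distance from $\alpha$ is $O(h)$.

*Step 4. Minimum principle.* For $i_1\le i<i_2$, condition (9) follows from Lemma 3.1. Consider a bang arc with value $a\in\{0,1\}$ and junction $\tau$. Let $\bar w(t)$ be the solution with constant control $a$ through $w(\tau)$. On the corresponding steps, $(w_i-\bar w(t_i))/h$ is bounded and has increments $O(h)$. At the junction node $i_1$ or $i_2$, we have $y_i=y^*(\tau)+o(1)$. Also, $\sigma(t,\bar w(t))=O(|t-\tau|^2)$. Thus, (10a) gives

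$$s_i/h=\sigma(t_i,\bar w(t_i))/h+D(\tau)(\theta(\tau)-a)+O(|t_i-\tau|)+o(1).$$

The second term is nonzero and has the sign required by (9). The first term has that sign too, except possibly at one node, where it is $O(h)$. This proves (9) in a fixed neighborhood of $\tau$. Outside that neighborhood, the first term dominates, by Assumption A2. □

## 5. Number and Index of the Discrete Extremals

Call a continuous map $\pi$ from $S$ to the probability vectors a *profile* if $\pi_1\le\alpha\le1-\pi_0$. Extend it to $I$ by putting unit mass on the bang letter outside $S$. Regard a type as a step function on $I$ with values in the three unit vectors. Let $N_n(\rho,\pi)$ be the number of types counted in $N_n(\rho)$ whose three components lie within $d$-distance $\rho$ of those of $\pi$.

**Theorem 5.1.** Under Assumptions A1–A4, suppose that $D>0$ on $S$. Then,

$$\lim_{\rho\to0}\liminf_{n\to\infty}h\log N_n(\rho)=\lim_{\rho\to0}\limsup_{n\to\infty}h\log N_n(\rho)=\int_SE(\alpha(t))\,dt.\tag{21}$$

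For every profile $\pi$, the two corresponding limits of $h\log N_n(\rho,\pi)$ equal

$$\int_SH(\pi(t))\,dt.\tag{22}$$

**Proof.** The upper bound in (21) is Theorem 3.1. The upper bound (22) follows by counting words with given letter frequencies on the intervals of a fine partition, as in its proof.

For the lower bound, first let $\pi$ be as in Section 4. The blocks preceding the last $C_0/\sqrt h$ steps of the arc can be chosen independently from the lists of Lemma 4.1. By Theorem 4.1, different choices give extremals of different types. These types converge to $\pi$, by (13). Hence, for every $\rho>0$,

$$\liminf_{n\to\infty} h\log N_n(\rho,\pi)\ge\int_SH(\pi)\,dt-\epsilon T,$$

and $\epsilon$ is arbitrary.

A general profile is a uniform limit of profiles of this kind: mix it with a small multiple of $((1-\alpha)/2,\alpha/2,1/2)$ and smooth the result. This proves (22). The maximizer in (11) is a continuous function of $a$, so it defines a profile, which gives the lower bound in (21). □

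Thus, on the exponential scale, the discrete minimum principle imposes no restriction on the singular arc beyond the obvious inequalities $\pi_1\le\alpha\le1-\pi_0$.

Since $H$ is strictly concave, types whose frequencies differ from the maximizer in (11) are exponentially rarer. For most types, the local proportion of mixed steps is therefore $1/3$ where $1/3\le\alpha\le2/3$, and $\max(\alpha,1-\alpha)/2$ elsewhere on $S$. The classical extremals have the profile $(1-\alpha,\alpha,0)$. Their rate is at most $\int_SH(1-\alpha,\alpha,0)\,dt$, which is strictly less than (21).

Define the *index* of an extremal as the number of negative squares of the Hessian of $(g_0+\lambda_n\cdot g_1)(x_k)$, restricted to the variations of the mixed steps that satisfy the linearized constraints.

**Theorem 5.2.** Let $D>0$ on $S$. For any sequence of extremals converging to $\alpha$, the index equals the number of mixed steps, up to $O(k^{2/3})$.

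**Proof.** By Lemma 3.2, $D(t_i,w_i)$ has a positive lower bound over the mixed steps for large $n$. Let $\Phi_{ji}$ be the transition matrix of the linearized scheme. Let $W_j$ be the Hessian of $(g_0+\lambda_n\cdot g_1)(x_k)$ as a function of $x_j$, with the controls fixed. Define a symmetric matrix by

$$Q_{ij}:=\big[z_j\cdot b_x(t_j,x_j)+b(t_j,x_j)^\top W_j\big]\Phi_{ji}\,b(t_i,x_i),\qquad i\le j.$$

Its entries change by $O(h)$ when either index changes by one. The first derivative with respect to $\alpha_j$ is $hs_j$. Differentiating again shows that the Hessian has the entries

$$h^2\big[Q_{ij}-\delta_{ij}D(t_i,w_i)+O(h)\big].$$

Average $Q$ over squares of side $\ell$. The averaged matrix has rank at most $k/\ell+1$. The remaining error, including the $O(h)$ terms, has Frobenius norm $O(\ell)$, so only $O(\ell^2)$ of its eigenvalues exceed any fixed positive threshold. Hence, the Hessian is negative definite on a subspace of codimension $O(k/\ell+\ell^2)$ in the space of variations of the mixed steps. The constraints add at most $m$ to this codimension. Take $\ell=\lceil k^{1/3}\rceil$. □

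## 6. Dependence on the Coordinates

The functions (2) and Assumptions A2–A4 are invariant under a change of state coordinates $\tilde x=\Psi(x)$. The function $D$ is not: the chain rule gives

$$\tilde D=D+\tilde z\cdot\Psi_{xx}(b,b).$$

Suppose that $x=(\hat x,x_p)$, where $x_p$ is an accumulated running cost, so that $z_p=1$. Replacing $x_p$ by $x_p+c\|\hat x\|^2/2$ adds $c\|\hat b\|^2$ to $D$. If $\hat b\ne0$ on $S$, the same continuous problem falls under Theorem 5.1 for large positive $c$. For large negative $c$, it has at most subexponentially many types near $\alpha$, by Theorem 3.1.

For example, take $m=0$, $x(0)=0$, and

$$x_1'=\alpha-\tfrac12,\qquad x_2'=\tfrac12x_1^2+cx_1(\alpha-\tfrac12),\qquad g_0=x_2+\tfrac12(1-c)x_1^2.$$

For every $c$, the cost is $\frac12\int_0^Tx_1^2\,dt+\frac12x_1(T)^2$. The CRP is strictly convex, with solution $\alpha=1/2$, and $S=I$, $K=1$, $D=c$. In (4), the identity $\delta\sigma'=-\delta x_1$ forces $\delta x_1=0$ inside $I$. The terminal condition gives $\delta x_1(T)=\delta\sigma(T)=0$, and Assumption A4 follows. The discrete cost is

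$$\tfrac12h\sum_{i<k}x_{1,i}^2+\tfrac12x_{1,k}^2-\tfrac12ch^2\sum_{i<k}(\alpha_i-\tfrac12)^2.$$

For $c\le0$, it is strictly convex, and the $\mathrm{DRP}_n$ has exactly one extremal. For every $c>0$, however small, it has extremals of $3^{k-o(k)}$ different types, out of $3^k$ possible ones.

Our upper bounds concern types; we have not bounded the number of extremals of a single type. When $D$ changes sign on $S$, we have proved only the upper bound of Theorem 3.1. Extremals with several singular arcs, or with isolated switchings, are not covered.
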